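# The cost of bounded transitions in misspecified finite-alphabet hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequality of Lehéricy (2021) compares the penalized maximum likelihood estimator with the best hidden Markov model whose transition probabilities are within a factor $O(\log n)$ of uniform. We determine how good that model is, for stationary processes on $q$ letters that give every word positive probability. If the process forgets its past at the exponential rate $q^{-ck}$, then the worst-case Kullback–Leibler error of the estimator is $(\log n)^{-4c+o(1)}$. No increase in the number of hidden states helps, although polynomial rates are attainable by other means. More generally, we find the sharp approximation exponent for the forgetting rates $q^{-ck^\alpha}$ with $1\le\alpha<2$, or with $\alpha=2$ and $c<1/8$. The value $1/8$ is a threshold. When $\alpha=2$ and $c>1/8$, every such process is exactly a hidden Markov model on $[0,1]$ with a transition density bounded above and below, and the error drops to at most $n^{-1+o(1)}$.

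## 1 Introduction

Suppose that $Y_1,\dots,Y_n$ come from a stationary process and are fitted by a hidden Markov model (HMM). When the process is not itself an HMM, maximum likelihood can only be expected to do as well as the best element of the model. The strength of such a guarantee depends on the approximation error, which is the subject of this paper.

Likelihood theory for HMMs often assumes that the transition density of the hidden chain is bounded above and below, as in Douc, Moulines and Rydén (2004). Douc and Moulines (2012) prove consistency for misspecified parametric models under weaker conditions. The finite sample bound of Lehéricy (2021) keeps the two-sided condition, but lets both the constant and the number $K$ of states grow. His transition matrices satisfy
$$B^{-1}\le K\,\mathbf Q(x,x')\le B,\qquad B=C_{\mathbf Q}\log n. \tag{1}$$
The true process is only required to mix and forget exponentially fast, and to satisfy a moment condition. The HMM application of Aubert, Lehéricy and Reynaud-Bouret (2024) uses the same constraint. Lehéricy evaluates the approximation error when the truth is a finite state HMM, and obtains nearly minimax rates in the one-state case.

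Finesso, Grassi and Spreij (2010) study approximation in divergence rate by HMMs of a given size. Chazottes and Ugalde (2003), among others, deduce forgetting from a hidden Markov representation, which is the direction opposite to ours. Sharan, Kakade, Liang and Valiant (2017) use spectral bounds to show that dense random HMMs lose information quickly. We know of no published work that determines the cost of (1) when $K$ is unrestricted.

We show that this cost can dominate every other term of the oracle inequality. Consider processes on $q$ letters, with all words of positive probability, that forget at the rate shown below. The worst-case error of Lehéricy's estimator is as follows.

| Forgetting rate | Kullback–Leibler error |
|---|---|
| $q^{-ck}$, $c>0$ | $(\log n)^{-4c+o(1)}$ |
| $q^{-ck^\alpha}$, $1<\alpha<2$ | $q^{-(2c+o(1))(2\log_q\log n)^\alpha}$ |
| $q^{-ck^2}$, $c<1/8$ | $q^{-\left(8c(1-\sqrt{8c})^{-2}+o(1)\right)(\log_q\log n)^2}$ |
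| $q^{-ck^2}$, $c>1/8$ | at most $n^{-1+o(1)}$ |

The first line corresponds to his forgetting assumption. The lower bounds use only the right-hand inequality in (1), and they hold for every estimator that obeys it, on any hidden state space. By comparison, fitting a Markov chain of suitable order gives a polynomial rate in every line.

Section 2 sets up the problem, Section 3 states the results and Section 4 discusses what remains open. The lower and upper bounds are proved in Sections 5 and 6. The appendices contain the statistical consequences and the constructions of the approximating HMMs.

## 2 Notations and assumptions

Throughout:

- $q\ge2$, and $\mathcal Y=\{1,\dots,q\}$ is the alphabet;
- $y_a^b=(y_a,\dots,y_b)$, and $P(w)$ is the probability of the word $w$;
- $a\vee b$ and $a\wedge b$ are the maximum and the minimum, and $a_+=a\vee0$;
- $(a,b]=\{a+1,\dots,b\}$ for integers $a\le b$.

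### 2.1 Hidden Markov models

An HMM $\theta$ consists of an initial law, a transition kernel and emission probabilities $\gamma_x(y)$. We write $P_\theta$ for the law of its observations, and $P_{\theta,\nu}$ when the initial law is replaced by $\nu$. We use two classes.

- $\mathcal H(B)$ is the set of HMMs with any finite number $K$ of states such that $B^{-1}\le K\mathbf Q(x,x')\le B$ for all $x,x'$.
- $\mathcal H^+(B)\supset\mathcal H(B)$ is the set of HMMs on any measurable space whose kernel has a density $Q(x,x')\le B$ with respect to some probability measure $\mu$.

The error of $\theta$ under a stationary law $P$ is
$$\mathbf K(P,\theta)=\liminf_{n\to\infty}\frac1n KL\big(P_{Y_1^n}\,\|\,(P_\theta)_{Y_1^n}\big).$$

### 2.2 Assumptions on the true distribution

Let $g_k(y_0\mid y_{-k}^{-1})$ be the conditional probability of a letter given the $k$ preceding ones. For $c>0$ and $1\le\alpha\le2$, let $\mathcal F(c,\alpha)$ be the set of stationary laws $P$ with the following two properties.

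**[Apos]** Every word has positive probability.

**[Arate]** There is a constant $C_P$ such that, for all $k,k'\ge1$ and all $y$,
$$\big|\log g_k(y_0\mid y_{-k}^{-1})-\log g_{k'}(y_0\mid y_{-k'}^{-1})\big|\le C_P\,q^{-c(k\wedge k')^\alpha}.$$

For $\alpha=1$, [Arate] is Lehéricy's assumption [A⋆forget] with $\rho_*=q^{-c}$. Every $P\in\mathcal F(c,\alpha)$ is the $g$-measure of a positive Hölder function, so it is exponentially $\psi$-mixing (Bowen, 1975; Walters, 1975). It is therefore exponentially $\rho$-mixing (Bradley, 2005), which is his [A⋆mix]. His [A⋆tail] is automatic on a finite alphabet.

### 2.3 The model selection estimator

Fix $C_{\mathbf Q}\ge1$. Let $S_{K,n}$ be the set of $K$-state HMMs such that the transition matrix and the initial law satisfy the bounds (1), and the emission densities with respect to the uniform law are at least $n^{-2}$. Let $\hat\theta_n$ maximize
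$$\frac1n\log P_\theta(Y_1^n)-\frac{K^2(\log n)^{18}}n\qquad\text{over }K\le n,\ \theta\in S_{K,n}.$$

These models satisfy the assumptions of Theorem 6 of Lehéricy (2021), with $C_\gamma=3$, $m_M=q$ and $C_{\rm aux}=2q$ in his notation. Apply that theorem with $\eta=1$ and $t=2\log n$, followed by the Borel–Cantelli lemma. For $P\in\mathcal F(c,\alpha)$, almost surely for all large $n$,
$$\mathbf K(P,\hat\theta_n)\le\inf_{K\le n}\ \inf_{\theta\in S_{K,n}}\Big\{2\mathbf K(P,\theta)+5\,\frac{K^2(\log n)^{18}}n\Big\}. \tag{2}$$

## 3 Main results

### 3.1 Approximation with bounded transitions

Call $(c,\alpha)$ *subcritical* if $1\le\alpha<2$, or if $\alpha=2$ and $c<1/8$. In that case set
$$\Phi(B)=2c\,(\kappa\log_qB)^\alpha,\qquad \kappa=\begin{cases}2&\text{if }\alpha<2,\\ 2/(1-\sqrt{8c})&\text{if }\alpha=2.\end{cases}$$
For exponential forgetting, $q^{-\Phi(B)}=B^{-4c}$.

**Theorem 1.** *Let $(c,\alpha)$ be subcritical and let $\eta>0$.*

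*(a) There exists $P\in\mathcal F(c,\alpha)$ such that, for all large $B$,*
$$\inf_{\theta\in\mathcal H^+(B)}\mathbf K(P,\theta)\ge q^{-(1+\eta)\Phi(B)}.$$
*Its conditional probabilities can be taken arbitrarily close to $1/q$.*

*(b) For every $P\in\mathcal F(c,\alpha)$ and all large $B$, some $\theta\in\mathcal H(B)$ with at most $B^{2\kappa}$ states satisfies*
$$\mathbf K(P,\theta)\le q^{-(1-\eta)\Phi(B)}.$$

The exponent has a simple interpretation. A generic interaction between $k$ consecutive letters needs $q^{t\wedge(k-t)}$ dimensions to pass from time $t$ to time $t+1$. A kernel bounded by $B=q^b$ transmits $N>B$ dimensions with attenuation $\sqrt{B/N}$. The total attenuation is about $q^{-(k-2b)^2/8}$, and it reaches the size $q^{-ck^\alpha}$ of the interaction when $k\approx\kappa b$.

Beyond the subcritical range, the obstruction disappears.

**Theorem 2.** *Let $c>1/8$ and $P\in\mathcal F(c,2)$. There exists $B<\infty$ such that:*

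*(a) $P$ is the law of the observations of a stationary HMM on $[0,1]$ whose transition density takes values in $[1/B,B]$;*

*(b) for all large $m$, some $\theta\in\mathcal H(B)$ with at most $q^{2m}$ states satisfies $\mathbf K(P,\theta)\le q^{-m^2/4}$.*

Lemma 1 of Lehéricy (2021) shows that HMMs as in (a) forget exponentially fast. Theorem 2(a) is a partial converse. By Theorem 1(a), it is false for every $c<1/8$.

### 3.2 Rates of convergence

**Corollary 3.** *Let $\eta>0$.*

*(a) If $(c,\alpha)$ is subcritical, there exists $P\in\mathcal F(c,\alpha)$ such that, for all large $n$ and every sample,*
$$\mathbf K(P,\hat\theta_n)\ge q^{-(1+\eta)\Phi(\log n)}.$$
*The same holds for every estimator with values in $\mathcal H^+(C_{\mathbf Q}\log n)$.*

*(b) If $(c,\alpha)$ is subcritical and $P\in\mathcal F(c,\alpha)$, then almost surely for all large $n$,*
$$\mathbf K(P,\hat\theta_n)\le q^{-(1-\eta)\Phi(\log n)}.$$

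*(c) If $c>1/8$ and $P\in\mathcal F(c,2)$, then almost surely $\mathbf K(P,\hat\theta_n)\le n^{-1}\exp(O(\sqrt{\log n}))$.*

The following standard bound shows that the slow rates come from the model.

**Remark 4.** For $P\in\mathcal F(c,\alpha)$ and $1\le k\le n/2$, a fitted Markov chain of order $k$ has expected error $O\big((\log n)(q^{-2ck^\alpha}+kq^k/n)\big)$. With the best $k$, this is at most $n^{-2c/(2c+1)+o(1)}$ if $\alpha=1$, and at most $n^{-1+o(1)}$ if $\alpha>1$.

Both statements are proved in Appendix A.

## 4 Perspectives

A smaller penalty or sharper concentration inequalities could remove logarithmic factors from (2), but they would leave the exponents of Corollary 3(a) and (b) unchanged. By Theorem 1(a), a rate $n^{-r}$ for every $P\in\mathcal F(c,1)$ requires the bound on the transition density to grow at least like $n^{r/(4c)-o(1)}$. An oracle inequality giving such rates must therefore allow transition matrices that are polynomially far from uniform.

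We do not settle the critical case $\alpha=2$, $c=1/8$, or the lower order terms in the exponents. It would also be natural to look for a similar threshold for real-valued Markov chains of higher order, with the smoothness of the transition density in the role of $c$.

## 5 Proof of the lower bound (Theorem 1(a))

### 5.1 Overview of the proof

The first step reduces the problem to words of a fixed length. It needs no mixing property of $\theta$.

**Lemma 5.** *For every stationary $P$, every HMM $\theta$ and every $k\ge1$,*
$$\inf_\nu KL\big(P_{Y_1^k}\,\|\,(P_{\theta,\nu})_{Y_1^k}\big)\le k\,\mathbf K(P,\theta).$$

Let $r_t=\lfloor q^{t\wedge(k-t)}/k^2\rfloor$. Let $V_k$ be the set of functions $F_1+\dots+F_{k-1}$ on $\mathcal Y^k$ such that $F_t$, viewed as a matrix indexed by $(y_1^t,y_{t+1}^k)$, has rank at most $r_t$. This set does not depend on $B$. The next lemma shows that HMMs with bounded transitions are close to it.

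**Lemma 6.** *Let $B\ge1$, $\beta=\log_q(Bk^2)$ and $k\ge q\vee2\beta$. For every $\theta\in\mathcal H^+(B)$ and every $\nu$, the $\ell^1$ distance from $(P_{\theta,\nu})_{Y_1^k}$ to $V_k$ is at most $q^{2k-(k-2\beta)^2/8}$.*

The last lemma provides a process that is far from it.

**Lemma 7.** *For every $\tau\in(0,1/2]$ there are an infinite arithmetic progression $\mathcal K$ and a law $P\in\mathcal F(c,\alpha)$, with conditional probabilities within $\tau/q$ of $1/q$, such that for all $k\in\mathcal K$ the $\ell^1$ distance from $P_{Y_1^k}$ to $V_k$ is at least*
$$\delta_k=\frac{(1-\tau)^kq^{-ck^\alpha}}{8q}.$$

To deduce Theorem 1(a), take this $P$ and fix $\kappa'>\kappa$. Let $k$ be the least element of $\mathcal K$ above $\kappa'\log_qB$. As $B\to\infty$, we have $2\beta/k\to2/\kappa'<1$ and
$$\frac{(k-2\beta)^2}{8k^2}\longrightarrow\frac{(1-2/\kappa')^2}8.$$
The limit is positive, and it exceeds $c$ when $\alpha=2$. Hence $(k-2\beta)^2/8\ge ck^\alpha+4k$ for large $B$, and the bound of Lemma 6 is at most $\delta_k/2$.

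The two laws of $Y_1^k$ are thus at $\ell^1$ distance at least $\delta_k/2$, for every $\nu$. Pinsker's inequality and Lemma 5 give $\mathbf K(P,\theta)\ge\delta_k^2/(8k)$. It remains to take $\tau$ small and $\kappa'$ close to $\kappa$.

### 5.2 Proofs

**Proof of Lemma 5.** We may assume that all the divergences are finite. Cut $Y_1^{Nk}$ into $N$ blocks of length $k$. Under $P_\theta$, the conditional law of a block given the earlier ones is $(P_{\theta,\nu})_{Y_1^k}$ for a random $\nu$, and this law is linear in $\nu$. By joint convexity of the divergence and stationarity of $P$, each of the $N$ terms of the chain rule is at least the infimum in the statement. Since the divergence is nondecreasing in $n$, the lemma follows. ∎

**Proof of Lemma 6.** We truncate successive singular value decompositions, as in tensor train approximation (Oseledets, 2011).

Let $\{t_0,\dots,t_1\}$ be the set of $t$ with $t\wedge(k-t)\ge\beta$. If it is empty, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise $t_0\ge2$.

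Regard $Q$ as an operator on $L^2(\mu)$. Let $D_y$ be multiplication by $x\mapsto\gamma_x(y)$, which is a contraction. Then
$$P_{\theta,\nu}(y_1^k)=\langle a,\;QD_{y_{t_0+1}}Q\cdots D_{y_{t_1}}Q\,a'\rangle,$$
where $a$ is the density of $\mathbb P(Y_1^{t_0}=y_1^{t_0},\,X_{t_0}\in\cdot)$ and $a'(x)=\mathbb P(Y_{t_1+1}^k=y_{t_1+1}^k\mid X_{t_1+1}=x)$. Since $t_0\ge2$, we have $a\le B$, so $\|a\|_2\le\sqrt B$. Also $\|a'\|_2\le1$.

The squared Hilbert–Schmidt norm of $Q$ is $\iint Q^2\,d\mu\,d\mu\le B$. The copy of $Q$ between times $t$ and $t+1$ can therefore be written $Q_t'+Q_t''$, where
$$\operatorname{rank}Q'_t\le r_t,\qquad \|Q''_t\|\le\sqrt{\frac B{r_t+1}}\le q^{-(t\wedge(k-t)-\beta)/2}.$$

Expand the product according to the first $t$ at which $Q'_t$ is used. The term indexed by $t$ has rank at most $r_t$ as a matrix in $(y_1^t,y_{t+1}^k)$, so these terms add up to an element of $V_k$.

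The remaining term uses $Q''_t$ at every $t$. Since
$$\sum_t\big(t\wedge(k-t)-\beta\big)_+\ge(k/2-\beta)^2-1,$$
it is at most $\sqrt B\,q^{1/2-(k-2\beta)^2/8}$ in absolute value. Sum over the $q^k$ words and use $\sqrt B\le q^{k/4}$. ∎

**Proof of Lemma 7.** We count sign patterns, following Alon, Frankl and Rödl (1985). Warren's (1968) bound, in the form of Alon (1995, Proposition 5.5), states that $N$ real polynomials of degree at most $2$ in $M\le N$ variables have at most $(16eN/M)^M$ sign patterns in $\{-1,0,1\}^N$.

Put $s_k=q^{-ck^\alpha}$. Let $\mathcal K=\{k_0+jj_0:j\ge0\}$, where $q^{-cj_0}\le1/3$ and $k_0$ is large. Then
$$\sum_{k\in\mathcal K}s_k\le\tau,\qquad\sum_{k'\in\mathcal K,\ k'>k}s_{k'}\le s_k/2\quad(k\in\mathcal K).$$
Let $\chi=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$. We shall choose functions $f_k:\mathcal Y^{k-1}\to\{\pm1\}$ and set
$$g(a\mid y_{-\infty}^{-1})=\frac1q\Big(1+\chi(a)\sum_{k\in\mathcal K}s_kf_k(y_{-k+1}^{-1})\Big).$$
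This function is continuous, so it has a stationary compatible law $P$ (Keane, 1972). Each $g_j$ is an average of $g$ over the remote past. Hence $|g_j-g|=O(q^{-cj^\alpha})$ and $P\in\mathcal F(c,\alpha)$.

We choose the $f_k$ inductively. For $w\in\mathcal Y^{k-1}$ let $G(w)=\sum_{k'<k}s_{k'}f_{k'}(w)$, where $f_{k'}$ reads the last $k'-1$ letters of $w$. Define the linear map
$$\Lambda F(w)=F(w1)-F(w2)-G(w)\big(F(w1)+F(w2)\big).$$
It satisfies $\|\Lambda F\|_1\le2\|F\|_1$.

Let $N=q^{k-1}$. Factorizing each $F_t$ expresses $\Lambda F$, for $F\in V_k$, as $N$ quadratic polynomials in at most $\sum_tr_t(q^t+q^{k-t})\le2qN/k$ variables. These have $\exp(O(N\log k/k))$ sign patterns, with a constant depending only on $q$.

By Hoeffding's inequality, a uniformly random sign vector agrees with a given pattern in more than $3N/4$ places with probability at most $e^{-N/8}$. For $k_0$ large, we can therefore choose $f_k$ so that, for every $F\in V_k$,
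$$f_k(w)\Lambda F(w)\le0\quad\text{for at least }N/4\text{ words }w.$$

Whatever the later choices, $\Lambda P(w)=\frac2qP(w)\big(s_kf_k(w)+\zeta(w)\big)$ with $|\zeta|\le s_k/2$. Thus $f_k(w)\Lambda P(w)\ge(1-\tau)^kq^{-k}s_k$ for every $w$. It follows that
$$2\|P_{Y_1^k}-F\|_1\ge\frac N4(1-\tau)^kq^{-k}s_k=2\delta_k.\qquad∎$$

## 6 Proof of the upper bounds (Theorems 1(b) and 2)

### 6.1 Overview of the proof

We expand $P$ around its Markov approximation of a fixed order $d$, truncate the expansion, and realize the truncated expansion exactly by an HMM. The integer $d\ge1$ will be large, but independent of $B$.

Fix $P\in\mathcal F(c,\alpha)$ and let $\varepsilon=\frac12\inf_{k\ge0}\inf g_k>0$. An *interval* is a set $I=(I^-,I^+]$ of length $|I|\ge d+2$. For an interval of length $k$, put
$$\Delta_I(y)=(g_{k-1}-g_{k-2})(y_{I^+}\mid\text{preceding letters}).$$
This function depends only on the letters in $I$ and sums to zero over the last one. Moreover
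$$|\Delta_I|\le\varepsilon\lambda_k,\qquad\lambda_k=Cq^{-c(k-2)^\alpha},$$
with $C>0$ independent of $d$. Writing $\bar g_t=g_{d\wedge(t-1)}(y_t\mid\text{preceding letters})$, we have
$$P(y_1^n)=\prod_{t=1}^n\Big(\bar g_t+\sum_{I\subset(0,t],\ I^+=t}\Delta_I\Big). \tag{3}$$

An interval *crosses the cut* $t$ if $I^-<t<I^+$. A *cluster of length $L$* is a nonempty set $\Gamma$ of intervals in $(0,L]$, with distinct right ends, such that every cut $1,\dots,L-1$ is crossed. Note that $L\le\sum_{I\in\Gamma}|I|$. Set
$$\|\Gamma\|^2=\sum_{I\in\Gamma}|I|^2,\qquad W_L(y_1^L)=\sum_{\Gamma}\prod_{I\in\Gamma}\frac{\Delta_I}{\bar g_{I^+}},\qquad a_L=\sum_\Gamma\prod_{I\in\Gamma}\lambda_{|I|},$$
where the sums run over the clusters of length $L$. Then $|W_L|\le a_L$, and $\bar g_LW_L$ sums to zero over $y_L$.

Expand (3) and group overlapping intervals. This gives $P(y_1^n)=\bar g_1\cdots\bar g_nZ_n$, where
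$$Z_0=1,\qquad Z_n=Z_{n-1}+\sum_{L\le n}W_L(y_{n-L+1}^n)\,Z_{n-L}. \tag{4}$$
Given other weights $W'_L$, define $Z'_n$ by the same recursion. We say that $\theta$ *realizes* $W'$ if there is a positive function $\phi$ such that
$$P_\theta(y_1^n)=\phi(y_1^d)\,\bar g_1\cdots\bar g_n\,Z'_n\qquad(n\ge d).$$

**Lemma 8.** *If the sequence $\nu_k\ge0$ decays exponentially, then the sum of $\prod_{I\in\Gamma}\nu_{|I|}$ over all clusters tends to $0$ as $d\to\infty$.*

Fix $c'\in(0,c)$ and $\tau\in(0,1/2]$ with $(1-\tau)^{-2}<q^{c-c'}$. Apply Lemma 8 to $\nu_k=\lambda_kq^{c'k^\alpha}(1-\tau)^{-2k}$, and use $L\tau\le(1-\tau)^{-L}$. For large $d$,
$$\sum_LLa_L(1-\tau)^{-L}\le\tau,\qquad\sum_\Gamma(1-\tau)^{-L(\Gamma)}\prod_{I\in\Gamma}\lambda_{|I|}\,q^{c'|I|^\alpha}\le1, \tag{5}$$
where $L(\Gamma)$ is the length of $\Gamma$.

**Lemma 9.** *Assume (5). Then $|Z_n/Z_{n-1}-1|\le\tau$. If $|W'_L|\le a_L$ for all $L$ and $\theta$ realizes $W'$, then*
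$$\mathbf K(P,\theta)\le16\,\mathcal D^2,\qquad\mathcal D=\sum_L(1-\tau)^{-L}\|W_L-W'_L\|_{L^2(P)}.$$

The next two propositions are the main technical steps, and are proved in Appendix B. Both hold for all large $d$, with a threshold that does not depend on the integer $b$ or on $m$. In the first, $W'_L$ is the sum defining $W_L$, restricted to the *retained* clusters.

**Proposition 10.** *(i) Assume that $(c,\alpha)$ is subcritical, and that $c>1/2$ if $\alpha=1$. Let $m=2b$ if $\alpha<2$, and $m=2b/(1-\sqrt{8c'})$ if $\alpha=2$. Retain the clusters with $\|\Gamma\|\le m$. As $b\to\infty$, $W'$ is realized by some $\theta\in\mathcal H(q^{b+o(b)})$ with at most $q^{m+o(m)}$ states.*

*(ii) Assume that $\alpha=2$ and $c>1/8$. Retain the clusters in which, at every cut, the crossing intervals satisfy $\sum|I|^2\le m^2$. There is a constant $B$, independent of $m$, such that $W'$ is realized by some $\theta\in\mathcal H(B)$ with at most $q^{m+o(m)}$ states. For $m=\infty$, it is realized on a countable state space, with a density in $[1/B,B]$ relative to a probability measure.*

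Slow exponential forgetting needs a different construction. Let $v^-$ denote the word $v$ without its last letter. Let $\mathcal V$ consist of the empty word and of the nonempty words $v$ with $|v|\le b$ and $P(v^-)\ge q^{-b}$. Put $t_L=b\wedge(L-1)$.

**Proposition 11.** *Let $\alpha=1$ and*
$$W'_L=W_L\,\mathbf 1\{L\le2b,\ y_{t_L+1}^{L-1}\in\mathcal V\}.$$
*For large $b$, $W'$ is realized by some $\theta\in\mathcal H(Cbq^b)$ with at most $Cbq^b$ states, where $C$ does not depend on $b$.*

We now deduce the theorems. In Proposition 10, an omitted cluster satisfies $\sum|I|^\alpha\ge\|\Gamma\|^\alpha>m^\alpha$, because $\alpha\le2$. Hence $\mathcal D\le q^{-c'm^\alpha}$ by (5).

When $\alpha=1$ and $c\le1/2$, we use Proposition 11 and put $m=2b$. If $L\le2b$, counting words shows that $P(Y_{t_L+1}^{L-1}\notin\mathcal V)\le q^{L-2b}$. Since $c'<1/2$, for every $L$,
$$\|W_L-W'_L\|_{L^2(P)}\le a_L\,q^{c'(L-2b)}.$$
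By (5), $\mathcal D\le q^{-c'm}$ here too. In all cases, therefore,
$$\mathbf K(P,\theta)\le16\,q^{-2c'm^\alpha}.$$

Theorem 1(b) follows by taking $b=\lfloor(1-\eta')\log_qB\rfloor$, with $\eta'$ small and $c'$ close to $c$. Theorem 2(b) follows by taking $c'>1/8$.

For Theorem 2(a), take $m=\infty$. Then $P_\theta$ has density $\phi(y_1^d)$ with respect to $P$, so its shifts converge to $P$ by mixing. The hidden chain converges in total variation to its invariant law, by Doeblin's condition. The stationary version of $\theta$ therefore has observation law $P$. To move to $[0,1]$, replace each state by an interval whose length is its reference probability.

### 6.2 Proofs

**Proof of Lemma 8.** Choose $\zeta>1$ with $\sum_k\zeta^k\nu_k<\infty$, and put $U=\sum_{k\ge d+2}\zeta^k\nu_k$. A cluster has at most one interval ending at each site, and $\sum|I|\ge L$. The clusters of length $L$ thus contribute at most $\zeta^{-L}\big((1+U)^L-1\big)$. Since $U\to0$, dominated convergence concludes. ∎

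**Proof of Lemma 9.** Let $\rho_n=Z_n/Z_{n-1}$ and $\rho'_n=Z'_n/Z'_{n-1}$. By (4),
$$\rho_n=1+\sum_{L\le n}\frac{W_L(y_{n-L+1}^n)}{\rho_{n-1}\cdots\rho_{n-L+1}},$$
and likewise for $\rho'_n$. Induction and (5) show that both ratios lie in $[1-\tau,1+\tau]$. Subtracting the two equations gives
$$|\rho_n-\rho'_n|\le\sum_{L\le n}(1-\tau)^{-L}\Big(|W_L-W'_L|+a_L\sum_{j=1}^{L-1}|\rho_{n-j}-\rho'_{n-j}|\Big).$$
Minkowski's inequality, stationarity and (5) then give $\|\rho_n-\rho_n'\|_{L^2(P)}\le2\mathcal D$ by induction.

For $n>d$, the conditional laws of $Y_n$ under $P$ and $P_\theta$ are $\bar g_n\rho_n$ and $\bar g_n\rho'_n$. Their expected Kullback–Leibler divergence is at most their expected $\chi^2$ divergence, which is
$$\mathbb E_P\frac{(\rho_n-\rho'_n)^2}{\rho_n\rho'_n}\le16\,\mathcal D^2.\qquad∎$$

## Appendix A. Proofs for the rates of convergence

**Proof of Corollary 3.** Part (a) follows from Theorem 1(a), since $\Phi(C_{\mathbf Q}\log n)\sim\Phi(\log n)$.

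For the other parts, take $\theta\in\mathcal H(C_{\mathbf Q}\log n)$ with $K\le n$ states. Make its initial law uniform, and mix its emission laws with the uniform law with weight $n^{-2}$. The result lies in $S_{K,n}$. The probability of a word of length $N$ is multiplied by at least $K^{-1}(1-n^{-2})^N$, so $\mathbf K$ increases by at most $2n^{-2}$.

Now apply (2). For (b), use Theorem 1(b) with $B=C_{\mathbf Q}\log n$. The penalty is then $n^{-1+o(1)}$, which is negligible. For (c), use Theorem 2(b) with $m=\lceil2\sqrt{\log_qn}\rceil$. ∎

**Proof of Remark 4.** Let $\hat P(wa)$ be the empirical frequencies of words of length $k+1$, and let $\hat P(w)=\sum_a\hat P(wa)$. Exponential $\rho$-mixing bounds the variances of $\hat P(wa)$ and $\hat P(w)$ by $CkP(w)/n$.

Let $\hat g(a\mid w)=\hat P(wa)/\hat P(w)$, with the uniform law when $\hat P(w)=0$. Then
$$P(w)\,|\hat g(a\mid w)-g_k(a\mid w)|\le|\hat P(wa)-P(wa)|+|\hat P(w)-P(w)|.$$
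Hence $\mathbb E\sum_wP(w)\|\hat g(\cdot\mid w)-g_k(\cdot\mid w)\|_2^2=O(kq^k/n)$.

Project $\hat g(\cdot\mid w)$ onto the probability vectors with entries at least $1/\log n$. For large $n$, this does not increase its distance to $g_k(\cdot\mid w)$. The divergence from the true conditional law is then at most $\log n$ times the squared Euclidean distance, and [Arate] bounds the bias. ∎

## Appendix B. Construction of the hidden Markov models

### B.1 The Markov part

Storing the last $d$ letters exactly would produce zero transition probabilities. We store noisy copies instead, and use a random transition rule with the correct mean, in the spirit of Kalikow (1990).

**Lemma 12.** *There are a finite set $\mathcal U$, strictly positive stochastic matrices $N_y$ on $\mathcal U$, and probability vectors $\tilde g(\cdot\mid u)\ge\varepsilon$ on $\mathcal Y$, with the following property. Fix $u_0$ and letters $y_1,y_2,\dots$, and draw $u_t$ from $N_{y_t}(u_{t-1},\cdot)$. Then the variables $\tilde g_t=\tilde g(y_t\mid u_{t-1})$ are independent, and $\mathbb E\tilde g_t=\bar g_t$ for $t>d$.*

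**Proof.** Let $\mathcal N$ be the channel that replaces a letter by a uniform one with a small positive probability. It is an invertible matrix close to the identity.

The state $u_t$ has one register for each $s\in(t,t+d]$, which holds noisy copies of $y_{s-d},\dots,y_t$. On reading $y_{t+1}$, discard register $t+1$, open register $t+1+d$, and append $y_{t+1}$ to every register. Then pass every stored letter independently through $\mathcal N$. All transitions have positive probability, and the registers evolve independently.

At time $s-1$, the copy of $y_{s-i}$ in register $s$ has passed through $\mathcal N$ exactly $i$ times. Define $\tilde g(a\mid u_{s-1})$ by evaluating
$$(\mathcal N^{-d}\otimes\dots\otimes\mathcal N^{-1})\,g_d(a\mid\cdot)$$
at the content of that register. This has the required mean and sums to one over $a$. It is at least $\varepsilon$ when the noise is small enough. ∎

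### B.2 Proof of Proposition 10

We first compute the weight of each cluster by a product of signed matrices. We then assemble these matrices into one automaton, and finally make the automaton positive.

#### B.2.1 Windows

At each cut we remember some past letters and guess some future ones. For a single interval, remembering one half and guessing the other is a familiar device for nondeterministic automata (Gruber and Holzer, 2007). For a cluster, the choice must be optimized.

Fix a cluster $\Gamma$ of length $L$. Let $\bar r(l)=\max\{I^+:I\in\Gamma,\ I^-<l\}$, with $\max\emptyset=-\infty$. For $0\le t\le L$, let $l_t$ be the least minimizer over $l\le t$ of
$$f(t,l)=\big(t\vee\bar r(l)\big)-l.$$
The *window* at the cut $t$ is $(l_t,r_t]$, where $r_t=t\vee\bar r(l_t)$. Its width is $w_t=r_t-l_t$. It depends only on the intervals crossing $t$, and it is empty for $t=0$ and $t=L$. By construction, $I^-<l_t$ implies $I^+\le r_t$.

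**Lemma 13.** *(i) The sequences $l_t$ and $r_t$ are nondecreasing, and $|w_{t+1}-w_t|\le1$.*

*(ii) At most $\frac12\sum_{I\in\Gamma}|I|$ cuts satisfy $r_t>t$.*

*(iii) For every integer $b\ge0$, $\ \sum_t(w_t-b)_+\le(\|\Gamma\|/2-b)_+^2$.*

**Proof.** (i) The difference $f(t+1,l)-f(t,l)=\mathbf 1\{\bar r(l)\le t\}$ is nonincreasing in $l$. If $l_{t+1}<l_t$, then $f(t,l_{t+1})>f(t,l_t)$, and hence $f(t+1,l_{t+1})>f(t+1,l_t)$. This is a contradiction. So $l_t$, and therefore $r_t$, is nondecreasing. Moreover
$$w_{t+1}\le f(t+1,l_t)\le w_t+1,\qquad w_t\le f(t,l_{t+1}\wedge t)\le w_{t+1}+1.$$

(ii) Let $I$ be an interval crossing $t$ with the smallest left end. Suppose that $t-I^-\le I^+-t$. Then $f(t,l)\ge t-I^-$ for all $l\le t$, and the least minimizer is $l=I^-$, so $r_t=t$. Thus $r_t>t$ forces $t$ to lie strictly between the midpoint and the right end of some interval.

(iii) Covering each crossing interval on its shorter side gives
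$$w_t\le\sum_I\big((t-I^-)\wedge(I^+-t)\big)_+.$$
With $F(b)=\sum_t(w_t-b)_+$, summation over $t$ yields $F(0)\le\|\Gamma\|^2/4$.

Let $n_b=\#\{t:w_t>b\}=F(b)-F(b+1)$. By (i) and $w_0=w_L=0$, we have $n_{b+1}\le(n_b-2)_+$. Hence $F(b)\le(n_b+1)^2/4$, which gives
$$F(b+1)=F(b)-n_b\le\big(\sqrt{F(b)}-1\big)^2.$$
Since $F$ is integer valued and nonincreasing, $\sqrt{F(b+1)}\le(\sqrt{F(b)}-1)_+$. Induction on $b$ concludes. ∎

#### B.2.2 The matrices of one cluster

*Evaluation.* An interval $I$ is *evaluated* at the step $t\to t+1$ if it contains $t+1$, if $l_t\le I^-$, and if either $I^-<l_{t+1}$ or $I^+=t+1$. By monotonicity of $l_t$, this happens at exactly one step. At that step $I\subset(l_t,r_{t+1}]$.

Let $z$ and $z'$ be words on the windows at $t$ and $t+1$, and let $y$ be a letter placed at site $t+1$. If they disagree at a common site, set $G_y(z,z')=0$. Otherwise they define a word $\omega$ on $(l_t,r_{t+1}]$, and we set
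$$G_y(z,z')=q^{-j}\prod_{I\text{ evaluated}}\frac{\Delta_I(\omega)}{\varepsilon\lambda_{|I|}},\qquad j=r_{t+1}-\big(r_t\vee(t+1)\big).$$
Here $j$ is the number of newly guessed letters. The rows of $G_y$ therefore have $\ell^1$ norm at most $1$.

*Spreading.* At an odd cut $t$, let $M_t$ be the least power of two with $M_t\ge q^{(w_t-b)_+}$. Embed the set $\mathcal Y^{w_t}$ of window contents in the enlarged set $\mathcal Y^{w_t\wedge b}\times\{1,\dots,M_t\}$. On the enlarged set, let $H$ be block diagonal with Walsh–Hadamard blocks of order $M_t$, so that $H^2=M_t\,\mathrm{Id}$.

Let $U$ consist of the rows of $H/M_t$ indexed by window contents, and let $V$ consist of the corresponding columns. Then $UV=\mathrm{Id}/M_t$. Put $\hat G_y=G_yU$ at steps into an odd cut, and $\hat G_y=VG_y$ at steps out of one. We claim that
$$\sum_{z'}|\hat G_y(z,z')|\le1,\qquad\sum_{z'}\max_{z,y}|\hat G_y(z,z')|\le q^{b+1}. \tag{6}$$

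The first bound holds because the rows of $U$ and $V$ have $\ell^1$ norm at most $1$. For the second, let $t$ be the odd cut involved. The matrix $G_yU$ has at most $q^bM_t$ columns, and entries at most $1/M_t$ in absolute value. For $VG_y$ with $y$ fixed, the sum of the column maxima is at most
$$M_t^{-1}\sum_{z,z'}|G_y(z,z')|\le q^{w_t}/M_t\le q^b.$$
Summing over $y$ proves (6).

*Costs.* Give the step $t\to t+1$ the cost $q^j\prod_{I\text{ evaluated}}\lambda_{|I|}$, multiplied by $M_{t+1}$ if $t+1$ is odd. Let $\operatorname{cost}(\Gamma)$ be the product of these costs. A guessed letter stays in the window until it is compared with the letter read. Only the true window contents contribute to the matrix product, so
$$\operatorname{cost}(\Gamma)\,\hat G_{y_1}\cdots\hat G_{y_L}=\prod_{I\in\Gamma}\frac{\Delta_I(y)}\varepsilon. \tag{7}$$

By Lemma 13(ii),
$$\operatorname{cost}(\Gamma)\le\prod_{I\in\Gamma}\lambda_{|I|}q^{|I|/2}\prod_{t\text{ odd}}M_t. \tag{8}$$
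By Lemma 13(iii), the last product equals $1$ if $\|\Gamma\|\le2b$. In general, comparing each odd cut with the preceding one and using Lemma 13(i) and (iii) gives
$$\prod_{t\text{ odd}}M_t\le(2q)^L\,q^{(\|\Gamma\|-2b)_+^2/8}. \tag{9}$$

#### B.2.3 One automaton for all clusters

The *label* of a cut $0<t<L$ records the parity of $t$ and the set of crossing intervals, translated by $-t$. In case (i) of the proposition, it also records the counter $\sum_{I^-<t}|I|^2$. The cuts $0$ and $L$ are marked by a symbol $\circ$.

Join two labels, or a label and $\circ$, if they occur consecutively in a retained cluster. The excursions from $\circ$ in this graph correspond bijectively to the retained clusters. Indeed, consecutive labels determine the intervals, two intervals with the same right end would appear in a common label, and the retention rule can be read from the labels. The matrix $\hat G_y$ and the cost $C(\xi,\xi')$ of a step depend only on its two labels $\xi,\xi'$.

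The intervals of a label have distinct right ends. If there are $j$ of them, then $j^3/3\le\sum|I|^2\le m^2$. For finite $m$, there are thus at most $\exp(O(m^{2/3}\log m))=q^{o(m)}$ labels. Every window has width at most $m$.

We now choose $\delta\in(0,1/4]$ and numbers $\vartheta(\xi)\in(0,1-3\delta]$ such that, for large $d$,
$$\sum_{\Gamma\text{ retained}}\operatorname{cost}(\Gamma)\prod_{t=1}^{L-1}\vartheta(\xi_t)^{-1}\le\frac{\delta^2}2. \tag{10}$$
By Lemma 8, it suffices to bound each summand by $\prod_I\nu_{|I|}$, where $\nu_k$ decays exponentially and does not depend on $b$, $m$ or $d$. We use (8), (9) and $L\le\sum|I|$.

- *Case (i), $\alpha<2$.* Take $\vartheta=1-3\delta$ and $\nu_k=\lambda_kq^{k/2}(1-3\delta)^{-k}$. This decays exponentially for small $\delta$, because $\alpha>1$ or $c>1/2$.
- *Case (i), $\alpha=2$.* Take $\vartheta=\delta=1/4$. Since $\|\Gamma\|\le m$, we have $(\|\Gamma\|-2b)_+^2/8\le c'\|\Gamma\|^2$. So $\nu_k=\lambda_k(8q^2)^kq^{c'k^2}$ works.
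- *Case (ii).* Take $b=0$, $\delta=1/4$ and $\vartheta(\xi)=\prod_{I\in\xi}|I|^{-3}$. Then $\nu_k=\lambda_k(2q^2k^3)^kq^{k^2/8}$ works, because $c>1/8$.

In case (i), $\sum_\xi\vartheta(\xi)\le q^{o(b)}$. In case (ii), $\sum_\xi\vartheta(\xi)\le2\prod_k(1+k^{-3})^k<\infty$, uniformly in $m$.

Let $\varphi(\xi)$ be the sum, over the paths from $\xi$ to their first visit of $\circ$, of the product of the costs and of the factors $\vartheta^{-1}$ of the labels visited, including $\xi$. It is positive, it is finite by (10), and
$$\vartheta(\xi)\varphi(\xi)=C(\xi,\circ)+\sum_{\xi'}C(\xi,\xi')\varphi(\xi'),$$
where missing edges have cost $0$.

Let $\mathcal S$ be the set of pairs $x=(\xi,z)$, where $z$ is a window content at even cuts and an element of the enlarged set at odd cuts. For finite $m$, $|\mathcal S|\le q^{m+o(m)}$. Define row vectors $A_y$, matrices $T_y$ and column vectors $E_y^0$ on $\mathcal S$ by the blocks
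$$A_y=\frac2\delta\,C(\circ,\xi)\varphi(\xi)\,\hat G_y,\qquad T_y=\frac{C(\xi,\xi')\varphi(\xi')}{\varphi(\xi)}\,\hat G_y,\qquad E^0_y=\frac\delta2\,\frac{C(\xi,\circ)}{\varphi(\xi)}\,\hat G_y.$$
Put $E_y=E_y^0-q^{-1}\sum_aE_a^0$. From (6) and (10),
$$\sum_x|A_y(x)|\le\delta,\qquad\sum_{x'}|T_y(x,x')|\le1-3\delta,\qquad|E_y(x)|\le\delta,\qquad\sum_yE_y=0, \tag{11}$$
and
$$D:=\sum_{x'}\sup_{x,y}|T_y(x,x')|\le q^{b+1}\sum_\xi\vartheta(\xi). \tag{12}$$

Let $\iota(x)=1$ if an interval of the label of $x$ ends at the next site, and $\iota(x)=0$ otherwise. The right side of (7) sums to zero over $y_L$, so centering $E^0_y$ does not change the product along an excursion. Therefore
$$W'_L=\sum_{x_1,\dots,x_{L-1}}A_{y_1}(x_1)\prod_{t=2}^{L-1}T_{y_t}(x_{t-1},x_t)\;E_{y_L}(x_{L-1})\prod_{t:\ \iota(x_t)=1}\frac\varepsilon{\bar g_{t+1}}. \tag{13}$$

#### B.2.4 Removing the signs

The conversion of signed automata into stochastic ones goes back to Turakainen (1969). Here it must also produce the exact law and preserve the bound (12).

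The function
$$\mu_0(x')=\frac{\sup_{x,y}|T_y(x,x')|+\max_y|A_y(x')|}{D+q}$$
has total mass at most $1$. Choose a strictly positive probability $\mu\ge\mu_0/2$ on $\mathcal S$. If $\mathcal S$ is finite, take $\mu(x)$ proportional to the integers $n_x=1+\lfloor|\mathcal S|\mu_0(x)\rfloor$, whose sum is at most $2|\mathcal S|$. Let
$$R_y(x,x')=|T_y(x,x')|+|A_y(x')|+s_y(x)\mu(x'),$$
where $s_y(x)$ makes the rows sum to one. By (11), $s_y(x)\ge2\delta$.

The hidden state is $(y,u,x,\sigma)\in\mathcal Y\times\mathcal U\times\mathcal S\times\{\pm1\}$, and it emits its first coordinate. From a state with last coordinates $(u,x,\sigma)$, the chain moves to $(y,u',x',\sigma')$ with probability
$$\frac{N_y(u,u')}2\Big[\tilde g\,R_y(x,x')+\sigma'\tilde g\,A_y(x')+\sigma\sigma'\,\tilde g^{\,1-\iota(x)}\varepsilon^{\iota(x)}\,T_y(x,x')+\sigma\varepsilon E_y(x)\mu(x')\Big],$$
where $\tilde g=\tilde g(y\mid u)$. By (11), these numbers sum to one. The bracket lies between $\varepsilon\delta\,\mu(x')$ and $(4D+4q+2)\,\mu(x')$.

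Take as reference measure the product of $\mu$ and the uniform laws on the other coordinates. The transition density then lies in $[1/C,\,C(D+1)]$, with $C$ independent of $b$ and $m$. In the finite case, splitting each state into $n_x$ equal copies makes the reference measure uniform, with $O(|\mathcal S|)$ states in total. Together with (12), this gives the bounds in the proposition.

It remains to identify the law. Start at time $0$ from fixed $u_0,x_0$ and a uniform sign. Fix $y_1^n$ and the path $(u_t)$. Let $e_t$ be the sum, over all $(x_s,\sigma_s)_{s\le t}$, of the initial weight times the product of the halved brackets. Let $o_t(x)$ be the same sum with $x_t=x$ and an extra factor $\sigma_t$. Then $e_0=1$, $o_0=0$ and
$$e_t=\tilde g_te_{t-1}+\varepsilon\,o_{t-1}E_{y_t},\qquad o_t=\tilde g_te_{t-1}A_{y_t}+o_{t-1}\operatorname{diag}\big(\tilde g_t^{\,1-\iota}\varepsilon^\iota\big)T_{y_t}.$$

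The probability $P_\theta(y_1^n)$ is the mean of $e_n$ over the path $(u_t)$ of Lemma 12. Since $e_n$ is affine in each of the independent variables $\tilde g_t$, we may replace them by their means. Eliminating $o_t$ and using (13) gives the recursion (4) for $W'$. Thus $\theta$ realizes $W'$. ∎

### B.3 Proof of Proposition 11

Guessing letters costs the factor $q^{|I|/2}$ in (8), which is too much when $c\le1/2$. Here the chain draws future letters in advance and then emits them.

Write $\tilde N(u;y,u')=\tilde g(y\mid u)N_y(u,u')$. Let $h(u,v)$ be the probability that this chain, started at $u$, first emits the word $v$. Lemmas 12 and 9 give
$$h(u,v)\ge\varepsilon^d\,2^{-b}P(v)\ge\varepsilon^{d+1}q^{-2b}\qquad(v\in\mathcal V). \tag{14}$$

The set $\mathcal V$ is closed under taking prefixes and, by stationarity, suffixes. Membership of a nonempty word does not depend on its last letter. For $j\le b$, let $\mathcal V_j$ be the set of leaves of the tree $\{v\in\mathcal V:|v|\le j\}$. Every infinite word has exactly one prefix in $\mathcal V_j$, so $h(u,\cdot)$ is a probability on $\mathcal V_j$.

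Put $\delta=\tau/2$. For $d+2\le L\le2b$, let $p_L$ be probabilities proportional to $a_L(1-\tau)^{-L}$, and set
$$\omega_L(y_1^L)=\frac{q\,\bar g_L\,W'_L(y_1^L)}{\varepsilon\delta^2\,p_L\,(1-\tau)^{L-2}}.$$
This sums to zero over $y_L$. By Lemma 8, $\sum_La_L(1-\tau)^{-L}\le\varepsilon\delta^2/q$ for large $d$, and then $|\omega_L|\le1$.

*The chain.* The hidden state is again $(y,u,x,\sigma)$, and it emits $y$. The coordinate $x$ is of one of two kinds:

- a *recording* state $(L,w)$, where $w$ is a word with $1\le|w|<t_L$;
- a *playing* state $(a,v)$, where $a\in\mathcal Y$ and $v\in\mathcal V$.

Write $v(x)$ for the word of a playing state, and let $v(x)$ be empty for a recording state. From $(u,x,\sigma)$, the chain makes one of three moves.

1. *Enter*, with probability $\delta$. Draw $(y,u')$ from $\tilde N(u;\cdot)$ and $L$ from $p$. Set $x'=(L,y)$ and $\sigma'=1$.

2. *Reset*, with probability $\delta$. If $x=(a,\emptyset)$, draw $y$ with probability $\tilde g(y\mid u)+\sigma\varepsilon(\mathbf 1_{y=a}-1/q)$. Otherwise draw it from $\tilde g(\cdot\mid u)$. Draw $u'$ from $N_y(u,\cdot)$, and draw $\sigma'$ uniformly. With probability $1/2$, let $x'$ be a uniform recording state. Otherwise draw $a'\in\mathcal Y$ and $j\in\{0,\dots,b\}$ uniformly, draw $v'\in\mathcal V_j$ from $h(u',\cdot)$, and set $x'=(a',v')$.

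3. *Continue*, with probability $1-\tau$.
   - If $x=(L,w)$, draw $(y,u')$ from $\tilde N(u;\cdot)$. If $|wy|<t_L$, set $x'=(L,wy)$ and $\sigma'=\sigma$. Otherwise draw $a$ uniformly, draw $v\in\mathcal V_{L-1-t_L}$ from $h(u',\cdot)$, and set $x'=(a,v)$. In this last case, $\sigma'$ has mean $\sigma\,\omega_L(wyva)$ if $|v|=L-1-t_L$, and mean $0$ if $v$ is shorter.
   - If $x=(a,yv')$, the new letter is $y$. Draw $u'$ with probability $\tilde N(u;y,u')\,h(u',v')/h(u,yv')$. Set $x'=(a,v')$ and $\sigma'=\sigma$.
   - If $x=(a,\emptyset)$, draw $(y,u')$ from $\tilde N(u;\cdot)$, keep $x$, and draw $\sigma'$ uniformly.

The number of states satisfies $q^{b-1}\le K\le Cbq^b$. By (14), the reset move gives every transition a probability at least $q^{-2b}/(Cb)$. After enlarging $C$, the model belongs to $\mathcal H(Cbq^b)$.

*The law.* Start at time $0$ from a fixed $u_0$, a state $(a,\emptyset)$ and a uniform sign. For fixed $y_1^t$, let $e_t(u,x)$ be the probability of emitting $y_1^t$ and ending at $(u,x)$. Let $o_t(u,x)$ be the same quantity weighted by $\sigma_t$, and put $e_t(u)=\sum_xe_t(u,x)$.

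We claim that, for every infinite word $z$,
$$\sum_{x:\ v(x)\text{ is a prefix of }z}\frac{e_t(u,x)}{h(u,v(x))}=e_t(u). \tag{15}$$
It suffices to show that the left side does not depend on $z$. Averaging over the output $z$ of $\tilde N$ started at $u$ then identifies its value.

The claim holds at $t=0$. Assume it at time $t$, write $y=y_{t+1}$, and compute the left side at time $t+1$ and $u'$. Recall that each $\mathcal V_j$ contains exactly one prefix of $z$. The enter move, and the part of the reset move that does not involve $\sigma$, each contribute $\delta\sum_ue_t(u)\tilde N(u;y,u')$. The continue move contributes $1-\tau$ times the same sum, by (15) applied to the word $yz$. Adding the remaining part of the reset move gives
$$\sum_uN_y(u,u')\Big[\tilde g(y\mid u)\,e_t(u)+\delta\varepsilon\sum_ao_t\big(u,(a,\emptyset)\big)\Big(\mathbf 1_{y=a}-\frac1q\Big)\Big]. \tag{16}$$
This does not depend on $z$. So (15) holds at time $t+1$, and (16) equals $e_{t+1}(u')$.

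A nonzero contribution to the second term of (16) comes from a block of $L$ sites. The block consists of one enter move, then $L-2$ continue moves, then the present reset. The factors $h$ cancel along it. Number its sites $1,\dots,L$. Apart from the factors $N_{y_s}$, its weight is
$$\tilde g_1\cdots\tilde g_{L-1}\;\frac{\varepsilon\delta^2p_L(1-\tau)^{L-2}}q\sum_a\omega_L(y_1^{L-1}a)\Big(\mathbf 1_{y_L=a}-\frac1q\Big)=\tilde g_1\cdots\tilde g_{L-1}\,\bar g_L\,W'_L(y_1^L).$$

Iterating (16) expresses $P_\theta(y_1^n)$ as the mean, over the path $(u_t)$ of Lemma 12, of a sum over families of disjoint blocks. Each block has the weight above, and each site $t$ outside the blocks has weight $\tilde g_t$. Every $\tilde g_t$ appears at most once in each term, so it may be replaced by its mean. The resulting sum is the expansion of (4) for $W'$. Thus $\theta$ realizes $W'$. ∎
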